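\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}

\newcommand*{\QEDB}{\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\At}{\tilde{\mathcal{A}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\y}{\mathbf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{Singularly Perturbed Stochastic Hybrid Systems:\\ A Short Proof of the Strict Composite Foster Criterion via One Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the main stability theorem of Poveda (2023) for singularly perturbed hybrid inclusions with random jumps. The theorem assumes regular quadratic-type Lyapunov functions for the slow and fast flows, interconnection bounds, and a strict expected decrease of the composite function at jumps. It concludes that a compact set is uniformly globally asymptotically stable in probability when the small parameter is below an explicit threshold. We obtain stability, boundedness, and uniform attractivity together, from one application of Ville's inequality to a minimum of three affine functions of the composite function and of time. No stochastic Lyapunov theorem is invoked. We also correct one subscript in the printed threshold, and show that the corrected value cannot be increased under these hypotheses.
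\end{abstract}

\begin{keyword}
Stochastic hybrid systems, Singular perturbations, Stability in probability, Supermartingales.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A differential equation with two time scales can often be shown to be stable by adding, with suitable weights, a Lyapunov function for its slow part and one for its fast part. This is the composite method of \cite{SK}; see also \cite{KKO}. Singular perturbation theory has since been carried over to deterministic hybrid systems, for instance by \cite{ST} and, with Lyapunov functions, by \cite{WLST}.

For the \emph{stochastic hybrid dynamical systems} (SHDS) of \cite{Teel}, whose jumps are driven by random inputs, the composite criterion is Theorem~1 of \cite{Pov}. Under strict decrease conditions, it asserts \emph{Uniform Global Asymptotic Stability in Probability} (UGASp) of a compact set. That paper omits its proofs. The only proof we know of is in \cite[Thm.~1]{PA}. It uses two comparison lemmas from the literature to bound the composite function and its decay rate in terms of the distance to the target set. It then leaves the entire probabilistic argument to the general Lyapunov-Foster theorem \cite[Thm.~4.5]{Teel}. That version also imposes an extra continuity condition on the quasi-steady-state map, and its proof uses half of the threshold obtained here.

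In this paper we prove the criterion directly, without the extra condition. The customary route to attractivity in probability has three stages: confine the solution to a bounded set, estimate the time at which it first enters a small set, and restart a stability estimate from that random time. We replace all three by the function
\begin{equation}\label{U}
U(s,y):=\min\left\{1,\ \frac{E(y)}{r},\ \frac{1+E(y)+\gamma s}{1+b}\right\},
\end{equation}
where $E$ is the composite function, $s$ is the elapsed hybrid time, and $0<r\le b$. Only the third term grows with $s$, and it can be the minimum only where $r/(1+b)\le E\le b$. There $E$ decreases at some rate $\gamma>0$, which pays for the growth. Hence $U$, sampled at the jumps, is a discrete-time supermartingale, and its maximal inequality contains all three parts of UGASp. The argument needs no hybrid stopping times, no restarting of solutions, and no construction of comparison functions.

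Most of the ingredients are classical. The weights in $E$, the quadratic estimate along flows, and the resulting threshold are those of \cite{SK}, and the nonsmooth form of that estimate appears in \cite{PA}. Supermartingale bounds on exit probabilities are developed in \cite{Kus} and underlie the barrier certificates of \cite{PJP}. Adding a linear clock is the usual way to prove the criterion of \cite{Fos}, and it is standard that minima preserve the supermartingale property. Time-varying certificates, and stopped processes with a clock, have recently been used for reach-avoid problems by \cite{MLL} and \cite{XC}, respectively. Our contribution is the combination \eqref{U}, which we have not seen used for this purpose, together with an example showing that the threshold is sharp. We do not treat the variants with nonstrict decrease or for recurrence in \cite[Thms.~2--4]{Pov}.

\section{Preliminaries}

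\subsection{Notation and Standard Facts}

We write $|z|_{K}$ for the Euclidean distance from $z$ to $K$ (infinite if $K$ is empty), $\mathbb{B}$ and $\mathbb{B}^\circ$ for the closed and open unit balls, and $\mathbb{I}_K$ for the indicator of $K$. The supremum of a nonnegative function over the empty set is $0$. The class $\mathcal{K}_\infty$ consists of the increasing homeomorphisms of $\R_{\ge0}$, extended by $\alpha(\infty)=\infty$. The class $\mathcal{PD}(K)$ consists of the continuous nonnegative functions with zero set $K$, and $\mathcal{PD}:=\mathcal{PD}(\{0\})$. A set-valued map is \emph{outer semicontinuous} (OSC) if its graph is closed, and \emph{locally bounded} (LB) if it maps bounded sets to bounded sets. It is \emph{measurable} if, for each open set, the points whose image meets that set form a measurable set. For closed-valued maps the same then holds for closed sets \cite[Thm.~14.3]{RW}, so the probabilities below are well defined.

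Let $f$ be locally Lipschitz, with Clarke gradient $\partial f$. Whenever the one-sided directional derivative $f'(y;u)$ exists,
\begin{equation}\label{clarke}
f'(y;u)\le\max_{\nu\in\partial f(y)}\langle\nu,u\rangle;
\end{equation}
see \cite[Prop.~2.1.2]{Cla}. The function is \emph{regular} if $f'(y;u)$ always exists and equality holds. In that case $f'(y;\cdot)$ is sublinear. The partial gradients $\partial_x$ and $\partial_z$ are Clarke gradients taken with the other variable fixed.

From martingale theory we use only the inequality of \cite{Vil}: a nonnegative supermartingale $(X_j)_{j\ge0}$ satisfies
\begin{equation}\label{ville}
\mathbb{P}(X_j\ge1\text{ for some }j)\le\mathbb{E}[X_0].
\end{equation}

\subsection{Stochastic Hybrid Systems and Their Solutions}

An SHDS on $\R^n$ is written as
\begin{subequations}\label{shds}
\begin{align}
&y\in C,\qquad \dot y\in F(y),\\
&y\in D,\qquad y^+\in G(y,v^+),\quad v\sim\mu.
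\end{align}
\end{subequations}
Its inputs $\mathbf{v}_1,\mathbf{v}_2,\dots$ are independent random vectors in $\R^m$ with law $\mu$, and $\mathcal{V}$ is the set of their values. Let $\mathcal{F}_j:=\sigma(\mathbf{v}_1,\dots,\mathbf{v}_j)$, with $\mathcal{F}_0$ trivial.

A hybrid arc \cite[Ch.~2]{GST} is a function of $(t,j)\in\R_{\ge0}\times\mathbb{Z}_{\ge0}$ that is locally absolutely continuous in $t$. Its domain is a finite or infinite union of sets $[t_j,t_{j+1}]\times\{j\}$ with $0=t_0\le t_1\le\cdots$, where a last interval may be right-open or unbounded. As in \cite{Teel}, a \emph{random solution} from $y_0$ assigns to each outcome a hybrid arc $\y$ with closed graph and $\y(0,0)=y_0$, such that:
\begin{enumerate}[(S1)]
\item for each $j$ and almost all $t$ in the $j$th interval, $\y(t,j)\in C$ and $\dot\y(t,j)\in F(\y(t,j))$;
\item if $(t,j),(t,j+1)\in\operatorname{dom}\y$, then $\y(t,j)\in D$ and $\y(t,j+1)\in G(\y(t,j),\mathbf{v}_{j+1})$;
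\item for each $j\ge0$, the part of the graph of $\y$ with jump index at most $j$ is $\mathcal{F}_j$-measurable as a set-valued map.
\end{enumerate}

\section{The Singularly Perturbed SHDS}

The system of \cite{Pov} has state $y=(x,z)\in\R^{n_1}\times\R^{n_2}$, a parameter $\varepsilon>0$, and dynamics
\begin{subequations}\label{sp}
\begin{align}
&y\in C,\qquad \dot x\in F_x(y),\quad \varepsilon\dot z\in F_z(y),\label{spflow}\\
&y\in D,\qquad y^+\in G(y,v^+),\quad v\sim\mu,
\end{align}
\end{subequations}
where $C=C_x\times C_z$ and $D=D_x\times D_z$. We need only the following part of the Basic Conditions imposed there.

\noindent\textsl{Standing Assumption.} The sets $C$ and $D$ are closed, $G$ is LB, and $v\mapsto\operatorname{graph}G(\cdot,v)$ is Borel measurable with closed values. \QEDB

Assumptions \ref{asM}--\ref{asI} below are Assumptions 1, 2, 4, and 6 of \cite{Pov}, specialized as in Theorem~1 of that paper.

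\subsection{Boundary Layer Dynamics}

With $x$ frozen, the fast state approaches a set $\M(x)$.

\begin{assumption}\label{asM}
The map $\M:\R^{n_1}\rightrightarrows\R^{n_2}$ is OSC and LB, and $\emptyset\ne\M(x)\subset C_z$ for $x\in C_x$. \QEDB
\end{assumption}

Put $d(y):=|z|_{\M(x)}$ and $S:=C\cup D\cup G(D\times\mathcal{V})$.

\begin{assumption}\label{asW}
There are a locally Lipschitz regular function $W:\R^{n_1+n_2}\to\R_{\ge0}$, functions $\alpha_1,\alpha_2\in\mathcal{K}_\infty$ and $\varphi_z\in\mathcal{PD}$, and $k_z>0$ such that:
\begin{enumerate}[(a)]
\item $\alpha_1(d(y))\le W(y)\le\alpha_2(d(y))$ for $y\in S$;
\item for $y\in C$ and $f_z\in F_z(y)$,
\[
\max_{\nu\in\partial_zW(y)}\langle\nu,f_z\rangle\le-k_z\varphi_z^2(d(y)).
\]
\end{enumerate}
\end{assumption}

\subsection{Reduced Dynamics}

The flow and jump maps of the reduced system are
\begin{align*}
\tilde F(x)&:=\overline{\operatorname{co}}\,\{f\in F_x(x,z):z\in\M(x)\},\\
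\tilde G(x,v)&:=\{g_x:(g_x,g_z)\in G(x,z,v),\ z\in D_z\}.
\end{align*}

\begin{assumption}\label{asV}
There are a compact set $\A\subset\R^{n_1}$, a locally Lipschitz regular function $V:\R^{n_1}\to\R_{\ge0}$, functions $\alpha_3,\alpha_4\in\mathcal{K}_\infty$ and $\varphi_x\in\mathcal{PD}(\A)$, and $k_x>0$ such that:
\begin{enumerate}[(a)]
\item $\alpha_3(|x|_\A)\le V(x)\le\alpha_4(|x|_\A)$ for $x\in C_x\cup D_x\cup\tilde G(D_x\times\mathcal{V})$;
\item for $x\in C_x$ and $\tilde f\in\tilde F(x)$,
\[
\max_{\nu\in\partial V(x)}\langle\nu,\tilde f\rangle\le-k_x\varphi_x^2(x).
\]
\end{enumerate}
\end{assumption}

\subsection{Interconnection Conditions}

From now on we abbreviate $p:=\varphi_x(x)$ and $q:=\varphi_z(d(y))$.

\begin{assumption}\label{asI}
There are $k_1,k_2,k_3>0$ such that, for each $y\in C$ and $f_x\in F_x(y)$:
\begin{enumerate}[(a)]
\item $\max_{\nu\in\partial_xW(y)}\langle\nu,f_x\rangle\le k_1pq+k_2q^2$;
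\item $\max_{\nu\in\partial V(x)}\langle\nu,f_x-\tilde f\rangle\le k_3pq$ for some $\tilde f\in\tilde F(x)$. \QEDB
\end{enumerate}
\end{assumption}

\section{Main Results}

Define $E_\theta(y):=(1-\theta)V(x)+\theta W(y)$ and
\begin{equation}\label{eps}
\varepsilon^*:=\frac{k_xk_z}{k_2k_x+k_1k_3},\qquad\theta^*:=\frac{k_3}{k_1+k_3}.
\end{equation}
The target set is $\At:=\{(x,z):x\in\A,\ z\in\M(x)\}$. It is compact because $\M$ is OSC and LB.

\subsection{Uniform Global Asymptotic Stability in Probability}

For $\eta,\rho>0$ and $T\ge0$, consider the following property of a random solution:
\begin{multline}\label{goal}
\mathbb{P}\big(\y(t,j)\in\At+\eta\mathbb{B}^\circ\text{ for all }(t,j)\in\operatorname{dom}\y\\
\text{with }t+j\ge T\big)\ge1-\rho.
\end{multline}

\begin{definition}
The set $\At$ is UGASp if \eqref{goal} holds for all random solutions starting in $\At+\delta\mathbb{B}$, in each of three senses:
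\begin{enumerate}[(C1)]
\item (Lyapunov stability) with $T=0$, for all $\eta,\rho>0$ and some $\delta=\delta(\eta,\rho)>0$;
\item (Lagrange stability) with $T=0$, for all $\delta,\rho>0$ and some $\eta=\eta(\delta,\rho)>0$;
\item (attractivity) for all $\delta,\eta,\rho>0$ and some $T=T(\delta,\eta,\rho)\ge0$. \QEDB
\end{enumerate}
\end{definition}

\begin{theorem}\label{main}
Let the Standing Assumption and Assumptions \ref{asM}--\ref{asI} hold, and let $0<\varepsilon<\varepsilon^*$. Suppose that some $\hat\rho\in\mathcal{PD}(\At)$ satisfies, for all $y\in D$,
\begin{equation}\label{jump}
\int_{\R^m}\sup_{g\in G(y,v)}E_{\theta^*}(g)\,\mu(dv)\le E_{\theta^*}(y)-\hat\rho(y).
\end{equation}
Then $\At$ is UGASp for system \eqref{sp}. \QEDB
\end{theorem}

\begin{remark}\label{misprints}
This is \cite[Thm.~1]{Pov} with two misprints corrected, both in agreement with \cite{PA}. First, the printed conclusion refers to the reduced system, although $\At$ lies in the state space of \eqref{sp}. Second, the printed threshold has $k_2k_z$ where \eqref{eps} has $k_2k_x$. If $k_x\le k_z$, Theorem~\ref{main} covers the whole printed range of $\varepsilon$. If $k_x>k_z$, the printed range is larger, and the printed statement is false by Proposition~\ref{sharp} below.
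\end{remark}

\subsection{Proof of Theorem \ref{main}}

Throughout this subsection the hypotheses of Theorem~\ref{main} hold, and $\At\neq\emptyset$, since otherwise there is nothing to prove. We work with
\[
E:=(k_1+k_3)E_{\theta^*}=k_1V+k_3W.
\]
The $x$-component of a point of $S$ lies in $C_x\cup D_x\cup\tilde G(D_x\times\mathcal{V})$. Hence, for $y\in S$,
\begin{subequations}\label{bounds}
\begin{align}
E(y)&\ge k_1\alpha_3(|x|_\A)+k_3\alpha_1(d(y)),\label{lower}\\
E(y)&\le k_1\alpha_4(|x|_\A)+k_3\alpha_2(d(y)).\label{upper}
\end{align}
\end{subequations}
The first two lemmas are deterministic.

\begin{lemma}\label{levels}
Let $b,\eta,c>0$.
\begin{enumerate}[(a)]
\item The set $\{y\in S:E(y)\le b\}$ is bounded.
\item For all small $r>0$, $\{y\in S:E(y)<r\}\subset\At+\eta\mathbb{B}^\circ$.
\item For all small $\delta>0$, $E<c$ on $(C\cup D)\cap(\At+\delta\mathbb{B})$.
\end{enumerate}
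\end{lemma}

\noindent\textbf{Proof.}
(a) By \eqref{lower}, $x$ and $d(y)$ are bounded on this set, and $\M$ is LB.

(b) Let $y_k\in S$ and $E(y_k)\to0$. The sequence is bounded by (a), and \eqref{lower} gives $|x_k|_\A\to0$ and $d(y_k)\to0$. Since $\M$ is OSC, all its cluster points lie in $\At$. Thus $|y_k|_{\At}\to0$.

(c) By \eqref{upper}, the closed set $\{y\in C\cup D:E(y)\ge c\}$ is disjoint from the compact set $\At$. \QEDB

\begin{lemma}\label{decrease}
Let $0<a\le b$ and $K:=\{y:a\le E(y)\le b\}$. There is $\gamma>0$ such that
\begin{equation}\label{dflow}
\tfrac{d}{dt}E(y(t))\le-\gamma\,\mathbb{I}_K(y(t))
\end{equation}
almost everywhere along every solution of \eqref{spflow}, and, for all $y\in D$,
\begin{equation}\label{djump}
\int_{\R^m}\sup_{g\in G(y,v)}E(g)\,\mu(dv)\le E(y)-\gamma\,\mathbb{I}_K(y).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
For almost all $t$, both $y(\cdot)$ and $E(y(\cdot))$ are differentiable, $y\in C$, and $\dot y=(f_x,f_z/\varepsilon)$ with $f_x\in F_x(y)$ and $f_z\in F_z(y)$. Since $E$ is locally Lipschitz, the derivative $\dot E$ equals $E'(y;\dot y)$. Take $\tilde f$ from Assumption~\ref{asI}(b). Sublinearity, \eqref{clarke}, and Assumptions \ref{asW}--\ref{asI} give
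\begin{align*}
\dot E&\le k_1\big[V'(x;\tilde f)+V'(x;f_x-\tilde f)\big]\\
&\quad+k_3\big[W'(y;(f_x,0))+\tfrac1\varepsilon W'(y;(0,f_z))\big]\\
&\le k_1\big[-k_xp^2+k_3pq\big]+k_3\big[k_1pq+k_2q^2-\tfrac{k_z}{\varepsilon}q^2\big]\\
&=-k_1k_x\Big(p-\frac{k_3}{k_x}q\Big)^2-k_3k_z\Big(\frac1\varepsilon-\frac1{\varepsilon^*}\Big)q^2.
\end{align*}
Regard the last line as a function of the pair $(x,d)\in\R^{n_1}\times\R_{\ge0}$. It is continuous and nonpositive, and it vanishes only on $\A\times\{0\}$. For $y\in C\cap K$, the pair $(x,d(y))$ lies in the set where the right side of \eqref{lower} is at most $b$ and that of \eqref{upper} is at least $a$. This set is compact and misses $\A\times\{0\}$. So \eqref{dflow} holds for all small $\gamma$.

The set $D\cap K$ is compact by Lemma~\ref{levels}(a), and it misses $\At$ by \eqref{upper}. Thus $\hat\rho$ is bounded away from zero on it, and \eqref{jump} gives \eqref{djump} for all small $\gamma$. \QEDB

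The next lemma is the whole probabilistic part of the proof. It bounds the probability that $E$ ever reaches a ceiling that descends linearly from $b$ to $r$ and then stays at $r$.

\begin{lemma}\label{ceiling}
Let $0<r\le b$, and take $\gamma$ from Lemma~\ref{decrease} with $a=r/(1+b)$. Every random solution from $y_0$ satisfies
\begin{multline}\label{key}
\mathbb{P}\big(\exists(t,j):E(\y(t,j))\ge\max\{r,\,b-\gamma(t+j)\}\big)\\
\le\min\left\{\frac{E(y_0)}{r},\ \frac{1+E(y_0)}{1+b}\right\}.
\end{multline}
\end{lemma}

\noindent\textbf{Proof.}
For $s\ge0$, let $U=\min\{U_1,U_2,U_3\}$ be the function \eqref{U}. The event in \eqref{key} says that $U(t+j,\y(t,j))=1$ for some $(t,j)$. It suffices to bound its probability by $U(0,y_0)$.

\emph{Step 1: $U$ does not increase.} If $U_3$ attains the minimum at $(s,y)$, then $U_3\le1$ gives $E(y)\le b$, and $U_3\le E(y)/r$ gives $E(y)\ge a$. Thus $y\in K$, where the decrease in Lemma~\ref{decrease} cancels the growth of $\gamma s$.

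Along a flow, $t\mapsto U(t+j,\y(t,j))$ is locally absolutely continuous. Almost everywhere, its derivative equals that of a term attaining the minimum, and this is nonpositive by \eqref{dflow}. So $U$ is nonincreasing along flows.

For jumps, put $h(s,y,v):=\sup_{g\in G(y,v)}U(s+1,g)$. Given $y\in D$ and $s\ge0$, choose $i$ with $U_i(s,y)=U(s,y)$. Bounding $U(s+1,g)$ by $U_i(s+1,g)$ and using \eqref{djump} gives
\begin{equation}\label{Ujump}
\int_{\R^m}h(s,y,v)\,\mu(dv)\le U_i(s,y)=U(s,y).
\end{equation}

\emph{Step 2: the supermartingale.} For each $j\ge0$, let
\[
\Gamma_j:=\{(t+j,\y(t,j)):(t,j)\in\operatorname{dom}\y\}
\]
be the $j$th flow segment, a closed and possibly empty set. Define $X_j:=\sup_{\Gamma_j}U\in[0,1]$. By Step~1, when $\Gamma_j$ is nonempty, $X_j$ is the value of $U$ at its first point. In particular, $X_0=U(0,y_0)$.

When $\Gamma_j$ is nonempty and bounded, it has a last point $(\sigma_j,\xi_j)$. Let $B_j$ be the event that this is the case and $\xi_j\in D$. By (S2), if $\Gamma_{j+1}$ is nonempty, then $B_j$ occurs and the first point of $\Gamma_{j+1}$ lies in $\{\sigma_j+1\}\times G(\xi_j,\mathbf{v}_{j+1})$. Hence
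\[
X_{j+1}\le\mathbb{I}_{B_j}\,h(\sigma_j,\xi_j,\mathbf{v}_{j+1}).
\]
Step~3 checks that $X_j,B_j,\sigma_j,\xi_j$ are $\mathcal{F}_j$-measurable and that $h$ is Borel. Since $\mathbf{v}_{j+1}$ is independent of $\mathcal{F}_j$, Fubini's theorem and \eqref{Ujump} yield
\[
\mathbb{E}[X_{j+1}\mid\mathcal{F}_j]\le\mathbb{I}_{B_j}\,U(\sigma_j,\xi_j)\le X_j.
\]
On the event in \eqref{key} some $X_j$ equals $1$, so \eqref{ville} gives the required bound.

\emph{Step 3: measurability.} By (S3), the event that $\Gamma_j$ meets a given open set belongs to $\mathcal{F}_j$. Therefore $\{\Gamma_j\ne\emptyset\}\in\mathcal{F}_j$, and on this event the supremum of any continuous function over $\Gamma_j$ is $\mathcal{F}_j$-measurable. This covers $X_j$, $\sigma_j$, and the boundedness of $\Gamma_j$. It also covers $\xi_j$, and hence $B_j$, because the $i$th coordinate of $\xi_j$ is
\[
\lim_{k\to\infty}\Big(\sup_{(s,y)\in\Gamma_j}(y^i+ks)-k\sigma_j\Big).
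\]

For compact $L$, the set $G(y,v)$ meets $L$ exactly when the distance from $\{y\}\times L$ to $\operatorname{graph}G(\cdot,v)$ is zero. Truncated at $1$, this distance is continuous in $y$ and Borel in $v$, so it is jointly Borel. Each open set $\{g:U(s+1,g)>c\}$ is a countable union of compact sets, so $h(s,\cdot,\cdot)$ is Borel. Finally, $h$ is Lipschitz in $s$, so it is jointly Borel. \QEDB

\noindent\textbf{Proof of Theorem \ref{main}.}
Since $C$ is closed, a solution from $y_0\notin C\cup D$ has domain $\{(0,0)\}$. It satisfies \eqref{goal} whenever $\delta<\eta$ or $T>0$, which the choices below ensure. A solution from $y_0\in C\cup D$ stays in $S$, and we treat it using \eqref{key}.

(C1) Given $\eta$ and $\rho$, take $r$ from Lemma~\ref{levels}(b). Take $\delta<\eta$ from Lemma~\ref{levels}(c) with $c=\rho r$. By \eqref{key} with $b=r$, with probability at least $1-\rho$ we have $E(\y)<r$ at all times, and so $\y$ stays in $\At+\eta\mathbb{B}^\circ$.

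(C2) Given $\delta$ and $\rho$, choose $b>0$ such that $1+E\le\rho(1+b)$ on the compact set $\At+\delta\mathbb{B}$. By \eqref{key} with $r=b$, with probability at least $1-\rho$ we have $E(\y)<b$ at all times. Lemma~\ref{levels}(a) then supplies $\eta>\delta$.

(C3) Given $\delta$, $\eta$, and $\rho$, choose $b$ as in (C2), and take $r\le b$ from Lemma~\ref{levels}(b). By \eqref{key}, with probability at least $1-\rho$ we have $E(\y(t,j))<r$, and so $\y(t,j)\in\At+\eta\mathbb{B}^\circ$, whenever $t+j\ge T:=b/\gamma$. \QEDB

\begin{remark}
Continuity of $\hat\rho$ is explicit in \cite{PA} but not in \cite{Pov}, and Theorem~\ref{main} holds without it. Replacing $E$ by $\min\{E,b\}$ does not change $U$, so \eqref{Ujump} needs \eqref{djump} only with left side
\[
J(y):=\int_{\R^m}\sup_{g\in G(y,v)}\min\{E(g),b\}\,\mu(dv).
\]
The integrand is bounded, and it is upper semicontinuous in $y$ because $G(\cdot,v)$ is OSC and LB. By Fatou's lemma, $E-J$ is lower semicontinuous. By \eqref{jump}, it is nonnegative on $D$ and positive on the compact set $D\cap K$, so it is bounded away from zero there.
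\end{remark}

\subsection{Sharpness of the Threshold}

The following example is not used in the proof above. It shows that the correction in Remark~\ref{misprints} is necessary.

\begin{proposition}\label{sharp}
For all $k_x,k_z,k_1,k_2,k_3>0$ and every $\varepsilon>\varepsilon^*$, there is a system \eqref{sp}, with continuous single-valued maps, that satisfies all the other hypotheses of Theorem~\ref{main} with these constants and for which $\At$ is not UGASp.
\end{proposition}

\noindent\textbf{Proof.}
Let $\psi:\R\to[0,1]$ be $C^1$ and nondecreasing, with $\psi(z)=0$ exactly for $z\le0$, and $\psi(z)=1$ for $z\ge1$. Take $x=(u,\tau)$, $C_x=\R\times[0,1]$, $C_z=\R_{\ge0}$, and
\begin{gather*}
\dot u=-k_xu+k_3\psi(z),\qquad\dot\tau=k_1|u|+k_2,\\
\varepsilon\dot z=-k_z\psi(z)^2.
\end{gather*}
Let $D$ consist of the single point $y_D:=(k_3/k_x,1,1)$, and let $G$ have the constant value $y_G:=(k_3/k_x,0,1+\varepsilon^*/\varepsilon)$. The sets are closed and the maps are continuous, so the full Basic Conditions of \cite{Pov} hold. Choose $\A=\{0\}\times[0,1]$, $\M\equiv\{0\}$, $\varphi_x(x)=|x|_\A$, $\varphi_z=\psi$, and
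\[
V=\tfrac12u^2,\qquad W=|z|+|\tau|\psi(z)^2.
\]
The reduced maps are also continuous and single-valued. The function $W$ is regular, being a maximum of four $C^1$ functions.

On $S=C$ we have $p=|u|$, $q=\psi(z)\le1$, and $z\le W\le z+\psi(z)^2$. Assumption~\ref{asW}(b) holds because $\partial W/\partial z\ge1$ for $z>0$, while $f_z=q=0$ at $z=0$. Assumption~\ref{asI}(a) holds because $q^2(k_1p+k_2)\le k_1pq+k_2q^2$. Assumptions \ref{asM}, \ref{asV}, and \ref{asI}(b) are immediate. The jump preserves $V$ and lowers $W$ from $2$ to $1+\varepsilon^*/\varepsilon$. So \eqref{jump} holds with $\hat\rho$ a small multiple of $|y|_{\At}$.

Start at $y_G$. While $z\ge1$, the state $u$ is constant, $\dot\tau=k_z/\varepsilon^*$, and $\dot z=-k_z/\varepsilon$. After time $\varepsilon^*/k_z$ the solution reaches $y_D$ and jumps back to $y_G$. Repeating this gives a periodic solution with $z\ge1$ throughout, so (C3) fails. \QEDB

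\section{Conclusions}

Under the strict composite conditions of \cite{Pov} and for $\varepsilon<\varepsilon^*$, the three parts of UGASp follow from the single estimate \eqref{key}. That estimate is Ville's inequality for the function \eqref{U}, and it also gives the convergence time $b/\gamma$ in terms of the decay rate of $E$ between two of its levels. No larger threshold depending only on the five constants is valid. We leave open whether a similarly short argument covers nonstrict decrease, where the proof in \cite{PA} relies on a stochastic invariance principle.

\end{document}
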